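# Approximate Factor Models with Score-Driven Dynamics: Oracle Inference without Rate Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the dynamics of score-driven latent factors from $N$ time series of length $T$. The existing two-step estimator is asymptotically normal when $\sqrt T/N\to0$. For correctly specified models, we construct an estimator that is first-order equivalent to the one based on the true factors, however slowly $N$ grows with $T$. It needs three growing groups of series with mutually independent idiosyncratic components, whose laws are unknown. Under sparse cross-sectional dependence, such groups can be drawn at random. Under misspecification, $T$ may grow like any fixed power of the group size. We also show that, under weak cross-correlation alone, no estimator can dispense with $\sqrt T/N\to0$.

## 1 Introduction

We study inference on the nonlinear dynamics of the latent factors behind a large panel. Barigozzi and D'Innocenzo (2026), hereafter BD, let the factors follow a score-driven model (Creal, Koopman and Lucas, 2013; Harvey, 2013). They extract the factors by Principal Components (PC) and fit the dynamics by Quasi Maximum Likelihood (QML). Their Theorem 2 gives this estimator the limit law it would have with observed factors, provided that $\sqrt T/N\to0$. The restriction reflects an errors-in-variables problem: an estimated factor contains noise with variance of order $1/N$, and this noise biases the score.

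We attain the same limit law with no restriction linking $N$ and $T$. Three groups of $n$ series provide three noisy measurements of the factors. We add resampled differences between these measurements both to the data and to the model, in such a way that the two total noises have essentially the same law. The biases on the two sides then cancel to all orders in $1/n$.

There are three contributions. First, if the groups have independent idiosyncratic components and the factor dynamics are correctly specified, the oracle limit holds whenever $n,T\to\infty$ (Theorem 1). The groups need not be known (Corollary 1). Second, under misspecification the same estimator needs only $\sqrt T/n^m\to0$, where the integer $m$ is chosen by the user. For Gaussian updates, a simpler estimator needs no rate condition and only two correct conditional moments (Theorem 3). Third, some assumption beyond weak cross-correlation is unavoidable for any improvement on BD's rate condition (Theorem 2).

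**Related literature.** For linear factor-augmented regressions, Bai and Ng (2006) assume $\sqrt T/N\to0$. The corrections of Ludvigson and Ng (2011), Gonçalves and Perron (2014), and Jiang, Uematsu and Yamagata (2025) extend this, for strong factors, to $\sqrt T/N\to c<\infty$. Gagliardini and Gouriéroux (2014) obtain efficiency for nonlinear factor dynamics in parametric panels with $N$ large relative to $T$. Bonhomme, Jochmans, Newey and Weidner (2026) and Chang and Kuchibhotla (2026) use independent observations to remove plug-in bias order by order. Our result under misspecification is in that spirit. We know of no earlier oracle limit for nonlinear factor dynamics with an unknown idiosyncratic law and unrestricted $N,T$.

The construction borrows several ideas. Kotlarski (1967) showed that contrasts of three independent variables determine their laws up to location, and Schennach (2004) uses repeated measurements for root-$n$ estimation of nonlinear models. Adding noise and extrapolating is due to Cook and Stefanski (1994). Replicate contrasts serve as pseudo-errors in Devanarayan and Stefanski (2002), for normal errors, and in Spicker, Wallace and Yi (2021), for symmetric errors. Our Lemma 1 needs neither symmetry nor non-vanishing characteristic functions. Matching a score to its simulated mean is indirect inference (Gouriéroux, Monfort and Renault, 1993; Gallant and Tauchen, 1996), which Sentana, Calzolari and Fiorentini (2008) apply to parametric factor GARCH models. Our use of instruments follows Madansky (1964) and Hausman, Newey, Ichimura and Powell (1991).

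Sections 2 and 3 present the model and the estimator. Section 4 gives the asymptotic theory, and Section 5 treats Gaussian updates with an unknown innovation law. Proofs are in the Appendix.

**Basic notation.** We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|_k$ for the $L_k$ norm, and $\odot$ for the entrywise product. The constants $c,C>0$ and $\kappa\in(0,1)$ do not depend on $N$ or $T$ and may change between lines. For a fixed $\rho\in(0,1)$, $\mathcal X$ is the Hilbert space of sequences $\mathbf f=(f_0,f_1,\dots)$ in $\mathbb R^r$ with $\|\mathbf f\|^2=\sum_j\rho^j|f_j|^2<\infty$. Bold letters denote paths, as in $\mathbf F_t=(F_t,F_{t-1},\dots)$. For a triple $\mathbf z\in\mathcal X^3$ and $a\in\mathbb R^3$, put $a\cdot\mathbf z=\sum_ba_b\mathbf z^{(b)}$. A path is identified with the triple that repeats it three times.

## 2 Model

We observe
$$x_t=\Lambda F_t+e_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
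where the number $r$ of factors is fixed and known. A model for the factors specifies, for each $\theta$ in an open set $\Theta$, a stationary path law $\mathcal L_\theta$ and a log-likelihood contribution $\ell(\mathbf f;\theta)$ of $f_0$ given $f_1,f_2,\dots$. Its score is $s=\partial_\theta\ell$.

The factors are identified only up to an invertible matrix $H$. As in BD, the model is closed under this transformation. That is, there is a $C^1$ group action $(H,\theta)\mapsto r_H(\theta)$ on $\Theta$ such that
$$\ell(H\mathbf f;r_H(\theta))=\ell(\mathbf f;\theta)-\log|\det H|,\qquad \mathbf F\sim\mathcal L_\theta\ \text{ implies }\ H\mathbf F\sim\mathcal L_{r_H(\theta)}.\tag{1}$$
The leading examples are BD's four specifications, in which
$$\psi_{t+1}=\delta+\Phi\psi_t+Ku_t.\tag{2}$$

**Time-varying locations.** Here $F_t=\psi_t+v_t$, $\delta=0$ and $u_t=w_tv_t$. The i.i.d. innovations are either $N(0,\Sigma)$, with $w_t=1$, or $t_\nu(0,\Sigma)$, with $w_t=(1+v_t^\top\Sigma^{-1}v_t/\nu)^{-1}$. The action maps $(\Sigma,\Phi,K)$ to $(H\Sigma H^\top,H\Phi H^{-1},HKH^{-1})$.

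**Time-varying variances.** Here $F_t=Ag_t$, $g_t=\operatorname{diag}(\psi_t)^{1/2}v_t$ and $u_t=w_t\,g_t\odot g_t-\psi_t$. The i.i.d. innovations have identity covariance. They are either Gaussian, with $w_t=1$, or Student's $t_\nu$, with $w_t=(\nu+r)/(\nu-2+|v_t|^2)$. A diagonal covariance does not stay diagonal under a general $H$, so we include the invertible matrix $A$, as in van der Weide (2002), and normalize $\delta$ to the vector of ones $\mathbf 1$. The action maps $A$ to $HA$. For $r=1$ this is a reparameterization of BD's model.

In each case, $\ell(\mathbf f;\theta)$ is obtained by running (2) on the path $\mathbf f$.

## 3 Estimation

**Factors.** Choose three disjoint groups of $n$ series, with data $x_t^{(b)}$, loadings $\Lambda_b$ and errors $e_t^{(b)}$, for $b=1,2,3$. Let $\widehat P_b$ contain the $r$ leading orthonormal eigenvectors of $\sum_tx_t^{(b)}x_t^{(b)\top}$. Set
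$$\widehat Y_t^{(b)}=n^{-1/2}\widehat P_b^\top x_t^{(b)},\qquad \widehat M_{ab}=T^{-1}\sum_t\widehat Y_t^{(a)}\widehat Y_t^{(b)\top}.$$
We put the three estimates in common coordinates, using the remaining group as an instrument:
$$\widehat Z_t^{(1)}=\widehat Y_t^{(1)},\qquad \widehat Z_t^{(2)}=\widehat M_{13}\widehat M_{23}^{-1}\widehat Y_t^{(2)},\qquad \widehat Z_t^{(3)}=\widehat M_{12}\widehat M_{32}^{-1}\widehat Y_t^{(3)}.$$
Let $\widehat{\mathbf Z}_t\in\mathcal X^3$ be the triple of their paths, with values before date 1 set to zero.

**Pseudo-errors.** Let $c_1=(1,-1,0)$ and $c_2=(1,0,-1)$, and let $J$ be the least integer with $2^J\ge\sqrt T$. Given i.i.d. triples $\boldsymbol\zeta_{kj},\boldsymbol\zeta'_{kj}$, define
$$U=\sum_{k=1}^J2^{-k}\sum_{j=1}^{2^{k-1}}\big(c_1\cdot\boldsymbol\zeta_{kj}+c_2\cdot\boldsymbol\zeta'_{kj}\big),\qquad V=\sum_{k=1}^J2^{-k}\sum_{j=1}^{2^{k-1}}(c_1+c_2)\cdot\boldsymbol\zeta_{kj}.\tag{3}$$
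The only difference is that the two contrasts come from separate draws in $U$ and from the same draw in $V$.

**Lemma 1.** *Suppose that the three components of the triple are independent. Let $\boldsymbol\zeta_0$ be a further independent triple, and let $\bar{\boldsymbol\zeta}$ be the average of $2^J$ further independent copies of $\boldsymbol\zeta_0^{(1)}$. Then*
$$\boldsymbol\zeta_0^{(1)}+U\ \overset d=\ V+\bar{\boldsymbol\zeta}.$$

Thus the unobserved measurement error plus $U$ has the law of $V$, apart from a term whose variance is $2^{-J}$ times smaller than that of the error. Both $U$ and $V$ can be resampled, because the factors cancel from the contrasts.

**Score-driven model parameters.** Let $\mathbb E^*$ denote expectation given the data under the following scheme. Each triple in (3) is an independent uniform draw from the centred paths $\widehat{\mathbf Z}_t-T^{-1}\sum_u\widehat{\mathbf Z}_u$, $t=1,\dots,T$. The date $\tau$ is uniform on $\{1,\dots,T\}$, the variables $V_1,V_2,\dots$ are copies of $V$, and $\tau,U,V_1,V_2,\dots$ are independent.

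The bias that a perturbation $\mathbf v\in\mathcal X$ causes under the model is
$$B(\mathbf v;\theta)=\int\{s(\mathbf f+\mathbf v;\theta)-s(\mathbf f;\theta)\}\,\mathcal L_\theta(d\mathbf f).$$
Fix $m\ge1$ and put $\beta_j=(-1)^{j-1}\binom mj$. Our estimator is a zero of
$$\Psi(\theta)=\sum_{j=1}^m\beta_j\,\mathbb E^*\Big[s\big(\widehat{\mathbf Z}^{(1)}_\tau+U+V_1+\dots+V_{j-1};\theta\big)-B\big(V_1+\dots+V_j;\theta\big)\Big].\tag{4}$$
For $m=1$ this is $\mathbb E^*[s(\widehat{\mathbf Z}^{(1)}_\tau+U;\theta)-B(V;\theta)]$. The expectations can be evaluated by simulation, and we treat them as exact, as is usual for the bootstrap.

## 4 Asymptotic theory

Limits are taken as $n,T\to\infty$. The law of the factors is fixed, while the loadings and the law of the errors may change along the sequence. We fix $p>0$, $q\ge4$ with $q>2p$, and $Q=2p+4$.

Let $X_t$ be a fixed function of the present and past of an i.i.d. sequence. For $S\subset\mathbb Z$, let $X_t^S$ be its value when the innovations dated in $S$ are replaced by independent copies. We call $X$ *$k$-stable with constant $c$* if
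$$\|X_t\|_k\le c,\qquad\|X_t-X_t^S\|_k\le c\,\kappa^{t-u}\quad\text{whenever }S\subset(-\infty,u],\ u\le t.$$
This is geometric physical dependence in the sense of Wu (2005).

### 4.1 Asymptotic properties of the estimated factors

**Assumption 1.** The process $F$ is $q$-stable, with innovations $\varepsilon_t$, and $\Gamma_F=\mathbb E[F_tF_t^\top]$ is positive definite.

**Assumption 2.** (i) The process $e$ has mean zero and innovations $\eta_t$ independent of $\{\varepsilon_t\}$. For every unit vector $a$, the process $a^\top e_t$ is $Q$-stable with constant $C$. (ii) The loadings are nonrandom, and the eigenvalues of $n^{-1}\Lambda_b^\top\Lambda_b$ lie in $[c,C]$.

**Assumption 3.** The total variation distance between the joint law of the three arrays $(e_t^{(b)})_{1\le t\le T}$ and the product of their marginal laws tends to zero.

Assumption 2 allows serial correlation, skewness, heteroskedasticity and weak cross-correlation of unknown form. Assumption 3 is the additional structure that we exploit. It places no restriction on dependence within a group.

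**Proposition 1.** *Let Assumptions 1–2 hold. Suppose that $\sqrt T/n\to0$ or that the three error processes are independent. With probability tending to one, $\widehat H=n^{-1/2}\widehat P_1^\top\Lambda_1$ lies in a fixed compact set of invertible matrices, and*
$$\widehat Z_t^{(b)}=\widehat H\big(F_t+\xi_t^{(b)}+d_t^{(b)}\big),\qquad\sum_{t=1}^T|d_t^{(b)}|^2=o_P(1).$$
*Here $\xi_t^{(b)}$ is a nonrandom linear function of $e_t^{(b)}$, and it is $Q$-stable with constant $Cn^{-1/2}$.*

### 4.2 Asymptotic properties of resampled scores

Let $\mathcal B\subset\Theta$ be a closed ball centred at the true or pseudo-true value $\theta_0$.

**Assumption 4.** (i) The score $s$ is $2m$ times continuously differentiable on $\mathcal X\times\mathcal B$. The score and these derivatives are bounded by $C(1+\|\mathbf f\|)^p$. (ii) $\mathbb E\,s(\mathbf F_t;\theta_0)=0$, and $\mathcal I=-\mathbb E\,\partial_\theta s(\mathbf F_t;\theta_0)$ is positive definite.

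**Assumption 5.** There is a coupling of paths $\mathbf F^\theta\sim\mathcal L_\theta$, $\theta\in\mathcal B$, with $\|\mathbf F^\theta\|_q\le C$ and $\|\mathbf F^\theta-\mathbf F^{\theta'}\|_2\le C|\theta-\theta'|$.

The next result verifies these smoothness conditions for the four specifications. Its contraction condition plays the role of BD's Assumption 7(i). For Gaussian updates, it says that $\Phi_0-K_0$ has spectral radius below one.

**Proposition 2.** *Consider a specification of Section 2. Suppose that $L$ steps of the filter (2) are $C\kappa^L$-Lipschitz in the starting value, for all inputs and all $\theta$ near $\theta_0$. For locations, let $\Phi_0$ have spectral radius below one. For variances, let $K_0$ and $\Phi_0-K_0$ have positive entries. Take $\mathcal B$ small enough.*

*(a) For any $m$, Assumption 4(i) holds if $\rho$ is close enough to one. One may take any $p>0$ for Student's $t$ updates and any $p>2$ for Gaussian updates.*

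*(b) Suppose also that $\nu_0>q$ in the Student's $t$ cases. In the variance cases, suppose that $\mathbb E|\mathcal A_k\cdots\mathcal A_1|^{q/2}<1$ under $\theta_0$ for some $k$, where $\mathcal A_t=\Phi-K+Kw_t\operatorname{diag}(v_t\odot v_t)$. Then Assumption 5 holds, and the process with law $\mathcal L_{\theta_0}$ satisfies Assumption 1.*

The statistic (4) resamples a number of dependent paths that grows like $\sqrt T$. The following expansion shows that this has no first-order cost. Let $\boldsymbol\xi_t$ be the triple of paths of the $\xi^{(b)}_t$, and let $\mathbf Z_t=\widehat H^{-1}\widehat{\mathbf Z}_t$, with sample mean $\bar{\mathbf Z}$.

**Proposition 3.** *Let the conditions of Proposition 1 hold. Let $\phi$ be a $C^2$ function on $\mathcal X^3\times\mathcal X$ such that $\phi$ and its first two derivatives are bounded by $C(1+\|\cdot\|)^p$, and put $\phi_0(\mathbf f)=\phi(\mathbf f,0)$. Let $a_1,\dots,a_M\in\mathbb R^3$ each have coordinates summing to zero, with $\sum_j|a_j|^2\le C$ and $\sum_j|a_j|\le C\log T$. For independent uniform dates $\tau_0,\dots,\tau_M$,*
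$$\mathbb E^*\phi\Big(\mathbf Z_{\tau_0},\sum_ja_j\cdot(\mathbf Z_{\tau_j}-\bar{\mathbf Z})\Big)=\frac1T\sum_{t=1}^T\{\phi_0(\mathbf F_t)-\mathbb E\phi_0(\mathbf F_t)\}+\mu_\phi+o_P(T^{-1/2}).$$
*Here $\mu_\phi=\mathbb E\phi(\mathbf F_0+\boldsymbol\zeta_0,\sum_ja_j\cdot\boldsymbol\zeta_j)$, where the $\boldsymbol\zeta_j$ are i.i.d. copies of $\boldsymbol\xi_0$, independent of $F$.*

### 4.3 Asymptotic normality of score-driven parameters

Let $\mathcal V$ be the long-run covariance matrix of $s(\mathbf F_t;\theta_0)$.

**Theorem 1.** *Let Assumptions 1, 2, 4 and 5 hold, and let $n,T\to\infty$. Suppose that at least one of the following holds:*

1. *Assumption 3, and $\mathbf F_t\sim\mathcal L_{\theta_0}$, with no restriction on the relative growth of $n$ and $T$;*
2. *Assumption 3, and $\sqrt T/n^m\to0$;*
3. *$\sqrt T/n\to0$.*

*Then there is a fixed ball $\mathcal B_0$ centred at $\theta_0$ such that, with probability tending to one, $\Psi$ has exactly one zero $\widetilde\theta$ in $r_{\widehat H}(\mathcal B_0)$. It satisfies*
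$$\sqrt T\big(r_{\widehat H}^{-1}(\widetilde\theta)-\theta_0\big)=\mathcal I^{-1}\frac1{\sqrt T}\sum_{t=1}^Ts(\mathbf F_t;\theta_0)+o_P(1)\ \Rightarrow\ N\big(0,\mathcal I^{-1}\mathcal V\mathcal I^{-1}\big).\tag{5}$$
*With probability tending to one, $\widetilde\theta$ is also the zero of $\Psi$ nearest to any given pilot $\widehat\theta$ for which $r_{\widehat H}^{-1}(\widehat\theta)\to_P\theta_0$.*

The expansion (5) is that of the infeasible QML estimator based on the true factors. If $\widehat H\to_PH_0$, the delta method turns it into the limit law of BD's Theorem 2 for $\sqrt T(\widetilde\theta-r_{\widehat H}(\theta_0))$. Case 3 with $n=\lfloor N/3\rfloor$ is BD's rate condition, so the estimator loses nothing to first order there when both independence and correct specification fail.

A natural pilot is the two-step QML estimator from the first group. Its consistency, which is BD's Theorem 1, involves no rate condition.

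Since $n$ may grow slowly, the dependence structure need not be known.

**Corollary 1.** *Suppose that the rows of $\Lambda$ are bounded and that $N^{-1}\Lambda^\top\Lambda$ has a positive definite limit. Suppose that there is a graph on the $N$ series, with average degree at most $D_N\ge1$, such that disjoint sets with no edge between them have independent error processes. Draw the three groups at random, with $n\to\infty$ and $n^2D_N/N\to0$. Then cases 1 and 2 of Theorem 1 hold without Assumptions 2(ii) and 3.*

Such an $n$ exists whenever $D_N=o(N)$. For bounded degree one can take $n=\lfloor N^{1/3}\rfloor$. This includes banded Gaussian errors, which BD use in their simulations.

**Remark 1.** Our regularity conditions and BD's are not nested. We measure serial dependence by coupling, and we use more idiosyncratic moments: any $Q>4$ for Student's $t$ updates and any $Q>8$ for Gaussian updates. We do not cover their leverage indicator, which is not smooth. We also leave open whether the rate condition in case 2 can be dropped for misspecified Student's $t$ updates.

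### 4.4 Necessity of an additional assumption

Take the Gaussian location model with $r=1$, unit loadings and $0<K<\Phi<1$. The parameter $K$ is invariant under $r_H$. With i.i.d. standard normal $\eta_{it}$, $i\ge0$, consider the designs
$$\text{(A)}\quad e_{it}=\eta_{it},\qquad\qquad\text{(B)}\quad e_{it}=\eta_{it}+N^{-1/2}\eta_{0t}.$$
Both satisfy Assumptions 1, 2, 4 and 5. Both also have $\sum_j|\mathbb E\,e_{it}e_{jt}|\le2$ for every $N$, so they obey BD's bound on cross-correlations.

**Theorem 2.** *Let $\liminf\sqrt T/N>0$. There is no estimator $\widehat K$ for which $\sqrt T(\widehat K-K)$ has a centred nondegenerate normal limit under both designs at every $\theta$ in a nonempty open set.*

## 5 Gaussian updates with an unknown innovation law

Gaussian updates are often used without assuming normality. In this case neither a rate condition nor simulation is needed.

Let $\mu(\mathbf f)$ and $\Omega(\mathbf f)$ be the model's conditional mean and covariance of $f_0$. For locations, put $\Omega(\mathbf g,\mathbf h)=\Sigma$. For variances, $\mu=0$, and we define $\Omega(\mathbf g,\mathbf h)$ by replacing each square $(A^{-1}f_j)\odot(A^{-1}f_j)$ in the filter by $(A^{-1}g_j)\odot(A^{-1}h_j)$. With $\partial_k=\partial/\partial\theta_k$, let
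$$\begin{aligned}\chi_k(\mathbf f,\mathbf g,\mathbf h;\theta)={}&\partial_k\mu(\mathbf f)^\top\Omega(\mathbf f)^{-1}\{g_0-\mu(\mathbf g)\}\\&-\tfrac12\operatorname{tr}\Big(\partial_k\{\Omega(\mathbf f)^{-1}\}\Big[\{g_0-\mu(\mathbf g)\}\{h_0-\mu(\mathbf h)\}^\top-\Omega(\mathbf g,\mathbf h)\Big]\Big).\end{aligned}$$
Then $\chi(\mathbf f,\mathbf f,\mathbf f;\theta)=s(\mathbf f;\theta)$. Put $\Psi_G(\theta)=T^{-1}\sum_t\chi(\widehat{\mathbf Z}_t;\theta)$.

**Theorem 3.** *Consider Gaussian updates under the conditions of Proposition 2(a), with $p>2$, and let Assumptions 1–3 and 4(ii) hold. Suppose that $\mu(\mathbf F_t)$ and $\Omega(\mathbf F_t)$, evaluated at $\theta_0$, are the conditional mean and covariance of $F_t$ given its past. Then the conclusions of Theorem 1 hold for $\Psi_G$ whenever $n,T\to\infty$. The groups may be drawn as in Corollary 1.*

## Appendix: Proofs

We use three standard facts.

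- **(F1)** For independent centred elements $Y_j$ of a separable Hilbert space and $k\ge2$, we have $\|\sum_jY_j\|_k^2\le C_k\sum_j\|Y_j\|_k^2$ (Ledoux and Talagrand, 1991).
- **(F2)** The variance of a square-integrable function of countably many independent variables is at most half the sum of the mean squared changes caused by resampling them one at a time (Efron and Stein, 1981).
- **(F3)** The sample mean of a 2-stable process with constant $c$ has variance at most $Cc^2/T$. For a fixed process, it obeys the central limit theorem with the long-run variance (Wu, 2005).

By Minkowski's inequality, the path process of a $k$-stable process is $k$-stable. By Hölder's inequality, a product of two 4-stable processes is 2-stable. In both cases the constants multiply, up to a factor $C$.

### Proof of Lemma 1

Each side is a sum of independent scaled copies of the three components, so it suffices to count them. For each $k$, both $U$ and $V$ contain $2^{k-1}$ copies of the second component and $2^{k-1}$ copies of the third, all with coefficient $-2^{-k}$.

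The left side contains $2^k$ copies of the first component with coefficient $2^{-k}$, for $k=0,\dots,J$. The variable $V$ contains the same copies for $k=0,\dots,J-1$, and $\bar{\boldsymbol\zeta}$ supplies those for $k=J$. ∎

### Proof of Proposition 1

Fix a group and drop its index. Let $P$ contain the $r$ leading eigenvectors of $\Gamma=\Lambda\Gamma_F\Lambda^\top+\mathbb E\,e_te_t^\top$, and let $P_\perp$ contain the others. Assumption 2 and Weyl's inequality give $|P_\perp^\top\Gamma P_\perp|\le C$, and hence $|P_\perp^\top\Lambda|\le C$.

It follows that $G=n^{-1/2}P^\top\Lambda$ satisfies $G^\top G=n^{-1}\Lambda^\top\Lambda+O(n^{-1})$, so $G$ and $G^{-1}$ are bounded. Put
$$\xi_t=n^{-1/2}G^{-1}P^\top e_t,\qquad Y_t=n^{-1/2}P^\top x_t=G(F_t+\xi_t),\qquad X_t=P_\perp^\top x_t.$$
The process $\xi$ has the stated stability. Every coordinate of $X_t$ and $Y_t$ is 4-stable with a bounded constant, and $\mathbb E\,X_tY_t^\top=0$.

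In the basis $(P,P_\perp)$, the matrix $(nT)^{-1}\sum_tx_tx_t^\top$ has blocks $S_{11},S_{21},S_{22}$. Applying (F3) entrywise and using Frobenius norms gives
$$S_{11}=G\Gamma_FG^\top+o_P(1),\qquad|S_{21}|=O_P(T^{-1/2}),\qquad|S_{22}|=O_P(n^{-1}+T^{-1/2}).$$

Write $\widehat P=PO+P_\perp\Delta$, and let $\widehat L$ be the diagonal matrix of the $r$ leading eigenvalues. By interlacing, these are at least $\lambda_{\min}(S_{11})$. The eigenvector equation $S_{21}O+S_{22}\Delta=\Delta\widehat L$ then gives $|\Delta|=O_P(T^{-1/2})$, and so $O^\top O\to_PI$. Now
$$\widehat Y_t=O^\top Y_t+n^{-1/2}\Delta^\top X_t,\qquad\sum_t|n^{-1/2}\Delta^\top X_t|^2=T\operatorname{tr}(\Delta^\top S_{22}\Delta)=o_P(1).$$
Thus $\widehat Y_t^{(b)}=H_b(F_t+\xi_t^{(b)}+\tilde d_t^{(b)})$, where $H_b=O_b^\top G_b$ and $\sum_t|\tilde d_t^{(b)}|^2=o_P(1)$. Also $\widehat H=H_1+O_P((nT)^{-1/2})$.

For $a\ne b$, the matrix $\mathbb E\,\xi_t^{(a)}\xi_t^{(b)\top}$ is zero under independence and is $O(n^{-1})$ in general. Under either hypothesis it is $o(T^{-1/2})$. By (F3) and the Cauchy–Schwarz inequality,
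$$\widehat M_{ab}=H_a\Big\{T^{-1}\sum_tF_tF_t^\top+o_P(T^{-1/2})\Big\}H_b^\top.$$
Hence $H_1$, $\widehat M_{13}\widehat M_{23}^{-1}H_2$ and $\widehat M_{12}\widehat M_{32}^{-1}H_3$ are all of the form $\widehat H\{I+o_P(T^{-1/2})\}$. The resulting errors have sum of squares $o_P(1)$, and we absorb them into $d_t^{(b)}$. ∎

### Proof of Proposition 2

**(a)** For Gaussian locations, the filter is $\sum_{j\ge1}(\Phi-K)^{j-1}Kf_j$. The score is then a quadratic polynomial on $\mathcal X$ with coefficients smooth in $\theta$, and the claim follows.

In the other cases, let $y=\psi$ for locations and $y=\log\psi$ for variances, and write the update as $y\mapsto\gamma(y,f;\theta)$. Start from $y=0$. We first check two properties along all resulting trajectories:

- all derivatives of $\gamma$ of positive order are bounded;
- products of successive Jacobians $\partial_y\gamma$ are bounded.

For Student's $t$ locations, the scaled score and all its derivatives are bounded, so $y$ stays bounded. This gives the first property, and the contraction condition gives the second.

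For variances, $\gamma_i=\log G_i$, where
$$G_i=1+\sum_k(\Phi-K)_{ik}e^{y_k}+w\sum_kK_{ik}g_k^2,\qquad g=A^{-1}f.$$
Here $w=1$, or $w=(\nu+r)/E$ with $E=\nu-2+\sum_kg_k^2e^{-y_k}$. Positivity of the coefficients makes the $G_i$ comparable to one another, so $y_k\ge0$ and $|y_k-y_l|\le C$ along trajectories.

On this region $E\asymp1+e^{-y_1}|f|^2$, and every derivative of $E$ is $O(E)$. Hence every derivative of $w$ is $O(w)$. Since $w\le C$ and $G_i\asymp e^{y_1}+w|f|^2$, every derivative of $G_i$ is $O(G_i)$. This gives the first property. Direct differentiation shows that $\partial_y\gamma$ has nonnegative entries and row sums at most one, which gives the second.

Let $y^{L}(\mathbf f;\theta)$ be the output after the inputs $f_L,\dots,f_1$. Differentiate along a line whose direction has all coordinates bounded by one. The $k$-th derivative obeys a linear recursion with coefficients $\partial_y\gamma$. Its forcing terms are bounded multiples of products of lower derivatives, of total order at most $k$. By induction on $k$, the forcing is $O(L^{2k-2})$ and the $k$-th derivative is $O(L^{2k-1})$.

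On a fixed segment of this line, the contraction condition bounds $\Delta_L=y^L-y^{L-1}$ by $M_0=C\kappa^L(1+|f_L|^2)$. The Landau–Kolmogorov inequality on an interval states that
$$|h^{(k)}(0)|\le C\big\{\sup|h|+(\sup|h|\,\sup|h^{(2k)}|)^{1/2}\big\}.$$
Together with the previous bound, it shows that the $k$-th derivative of $\Delta_L$ is at most $CL^{2k}\min(1,M_0)^{1/2}$. This is at most $CL^{2k}M_0^\alpha$ for any $\alpha\in(0,1/2]$.

Since $|h_j|\le\rho^{-L/2}\|\mathbf h\|$ for $j\le L$, polarization gives, on $\mathcal X\times\mathcal B$,
$$\|D^k\Delta_L\|\le CL^{2k}\rho^{-kL/2}(\kappa/\rho)^{\alpha L}(1+\|\mathbf f\|)^{2\alpha}.$$
For $\rho$ near one, these bounds are summable in $L$ for all $k\le2m+1$. So $y=\lim_Ly^L$ is $C^{2m+1}$, and its derivatives of positive order are $O((1+\|\mathbf f\|)^{2\alpha})$.

Finally, consider the log-density as a function of $(f_0,y,\theta)$ on the regions above. Its derivatives of positive order are $O(\log(2+|f_0|))$ for Student's $t$ updates and $O(1+|f_0|^2)$ for Gaussian updates. The chain rule with $\alpha$ small proves (a).

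**(b)** Gaussian innovations are coupled by using a common standard normal vector. For Student's $t$ innovations, we also couple the $\chi^2_\nu$ variables by their quantiles.

The variable $z=\log(\chi_\nu^2/2)$ has density $\varphi(z)\propto\exp(az-e^z)$, where $a=\nu/2$. At a fixed quantile level,
$$\partial_az=\frac1{\varphi(z)}\int_z^\infty(x-\mathbb Ez)\varphi(x)\,dx=\frac1{\varphi(z)}\int_{-\infty}^z(\mathbb Ez-x)\varphi(x)\,dx.$$
For $h\ge0$, we have $\varphi(z+h)/\varphi(z)\le\exp(ah+1-e^h)$ if $z\ge0$, and $\varphi(z-h)/\varphi(z)\le e^{1-ah}$ if $z<0$. Hence $|\partial_az|\le C(1+|z|)$. Since $\nu_0>q$, the innovation $v_t$ is bounded in $L_q$ and Lipschitz in $\theta$ in $L_q$.

For locations, $\psi_{t+1}=\sum_{j\ge0}\Phi^jKu_{t-j}$, where $u_t$ is a Lipschitz function of $(v_t,\theta)$. Both claims follow from the geometric decay of $\Phi^j$.

For variances, $\psi_{t+1}=\sum_{j\ge0}\mathcal A_t\cdots\mathcal A_{t-j+1}\mathbf 1$. The matrices $\mathcal A_t$ are i.i.d. and Lipschitz in $\theta$ in $L_{q/2}$. By continuity, their products decay geometrically in $L_{q/2}$, uniformly on $\mathcal B$. Telescoping the products shows that $\psi$ is $(q/2)$-stable and Lipschitz in $\theta$ in $L_{q/2}$.

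Now $v_t$ is independent of $\psi_t$, and $|\sqrt x-\sqrt{x'}|\le\min(|x-x'|,|x-x'|^{1/2})$ for $x,x'\ge1$. The first bound gives Assumption 5, and the second gives $q$-stability. ∎

### Proof of Proposition 3

For an array $\mathbf y=(\mathbf y_1,\dots,\mathbf y_T)$ in $\mathcal X^3$, define
$$R(\mathbf y)=\sum_ja_j\cdot(\mathbf y_{\tau_j}-\bar{\mathbf y}),\qquad\mathcal S(\mathbf y)=\mathbb E^*\phi\big(\mathbf F_{\tau_0}+\mathbf y_{\tau_0},R(\mathbf y)\big),$$
$$[\mathbf y]=\Big(\frac1T\sum_t\|\mathbf y_t\|^Q\Big)^{1/Q},\qquad\omega_t(\mathbf y)=1+\|\mathbf y_t\|+[\mathbf y],\qquad\pi_t=1+\|\mathbf F_t\|^p+\frac1T\sum_u\|\mathbf F_u\|^p.$$
By (F1),
$$\mathbb E^*\|R(\mathbf y)\|^Q\le C[\mathbf y]^Q,\tag{6}$$
and the same holds if one summand of $R$ is omitted. Also $\|\pi_t\|_2\le C$ and $\|[\boldsymbol\xi]\|_Q\le Cn^{-1/2}$.

*Step 1: a Lipschitz bound.* We claim that
$$|\mathcal S(\mathbf y)-\mathcal S(\mathbf y')|\le\frac CT\sum_t\pi_t\{\omega_t(\mathbf y)+\omega_t(\mathbf y')\}^{p+1}\|\mathbf y_t-\mathbf y'_t\|.\tag{7}$$
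Differentiate $\mathcal S$ at $\mathbf y$ in a direction $\mathbf h$. By (6), the first argument of $\phi$ contributes at most $CT^{-1}\sum_t\pi_t\omega_t^p\|\mathbf h_t\|$. The second contributes
$$\sum_j\mathbb E^*D_2\phi\big(\mathbf F_{\tau_0}+\mathbf y_{\tau_0},R\big)\big[a_j\cdot(\mathbf h_{\tau_j}-\bar{\mathbf h})\big].$$
The $j$-th expectation would vanish if the $j$-th summand were removed from $R$, because the direction is centred and would then be independent of the derivative. By the bound on the second derivative, that expectation is therefore at most
$$C|a_j|^2\Big(\min_u\pi_u\Big)\frac1T\sum_t\omega_t^{p+1}\big(\|\mathbf h_t\|+\|\bar{\mathbf h}\|\big).$$
We have $\sum_j|a_j|^2\le C$, and $T^{-1}\sum_u\omega_u^{p+1}\le C\omega_t^{p+1}$ for every $t$. Summing over $j$ and integrating along the segment from $\mathbf y$ to $\mathbf y'$ gives (7).

*Step 2: removing the PC remainder.* Write $\mathbf Z_t=\mathbf F_t+\boldsymbol\xi_t+\mathbf h_t$. Let $\mathbf d_t$ be the zero-padded path of the remainders in Proposition 1. Then
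$$\|\mathbf h_t\|\le\|\mathbf d_t\|+\rho^{t/2}\|\mathbf F_0+\boldsymbol\xi_0\|,\qquad\sum_t\|\mathbf d_t\|^2=o_P(1).$$
In particular, $\max_t\|\mathbf h_t\|=O_P(1)$ and
$$[\boldsymbol\xi+\mathbf h]=o_P(1).\tag{8}$$
The factors cancel from the contrasts, so the statistic in the proposition equals $\mathcal S(\boldsymbol\xi+\mathbf h)$. The variables $\pi_t\omega_t(\boldsymbol\xi)^{p+1}$ are bounded in $L_2$. By (7) and the Cauchy–Schwarz inequality,
$$\mathcal S(\boldsymbol\xi+\mathbf h)-\mathcal S(\boldsymbol\xi)=o_P(T^{-1/2})+O_P(T^{-1}).$$

*Step 3: variance.* Let $\mathcal R=\mathcal S(\boldsymbol\xi)-T^{-1}\sum_t\phi_0(\mathbf F_t)$. First resample $\eta_u$. By (7), independence of $F$ and $\xi$, and Hölder's inequality with $Q=2(p+2)$, the change in $\mathcal R$ has $L_2$ norm at most
$$\frac C{T\sqrt n}\sum_{t=\max(u,1)}^T\kappa^{t-u}.\tag{9}$$

Next resample $\varepsilon_u$, which changes $\mathbf F_t$ to $\mathbf F'_t$. For fixed $z\in\mathcal X^3\times\mathcal X$, the function $\mathbf f\mapsto\phi((\mathbf f,0)+z)-\phi_0(\mathbf f)$ changes by at most
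$$C\|z\|(1+\|z\|)^p\,(1+\|\mathbf F_t\|+\|\mathbf F'_t\|)^p\min(1,\|\mathbf F_t-\mathbf F'_t\|).$$
The first derivative bound gives the 1 in the minimum, and the second derivative bound gives the other term.

Take $z=(\boldsymbol\xi_t,R(\boldsymbol\xi))$, which is independent of $F$. By (6), the factor involving $z$ has $L_2$ norm $O(n^{-1/2})$. Since $q>2p$, Hölder's inequality bounds the $L_2$ norm of the remaining factor by $C\kappa^{t-u}$. So (9) holds again. Summing the squares of (9) over $u\le T$ and using (F2) yields
$$\mathbb E|\mathcal R-\mathbb E\mathcal R|^2\le C/(nT).$$

*Step 4: mean.* We first omit the centring. For an arbitrary finite list $a_1,\dots,a_M$, put $\bar a=1+\sum_j|a_j|$ and
$$m_j=\mathbb E\,\phi\Big(\mathbf F_{\tau_0}+\boldsymbol\xi_{\tau_0},\ \sum_{1\le i\le j}a_i\cdot\boldsymbol\xi_{\tau_i}+\sum_{i>j}a_i\cdot\boldsymbol\zeta_i\Big).$$
By stationarity, $m_0=\mu_\phi$.

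To compare $m_j$ with $m_{j-1}$, condition on all the dates and write $t=\tau_j$. Let $X$ be the argument of $\phi$ in $m_j$ without its $j$-th summand. Take an independent copy $\eta'$ of $\eta$, and put $S=\{t-L,\dots,t\}$.

Let $X'$ be $X$ computed with $\eta'_u$ in place of $\eta_u$ for $u\in S$. Let $\boldsymbol\xi'$ be $\boldsymbol\xi_t$ computed with $\eta'_u$ in place of $\eta_u$ for $u<t-L$. These two variables depend on disjoint sets of innovations, so $(X',\boldsymbol\xi')$ has the law of $(X,\boldsymbol\zeta_j)$.

Write $z=(0,a_j\cdot\boldsymbol\xi_t)$ and $z'=(0,a_j\cdot\boldsymbol\xi')$. Since $\mathbb E\phi(X)=\mathbb E\phi(X')$, the conditional difference between $m_j$ and $m_{j-1}$ is
$$\mathbb E\big[\phi(X+z)-\phi(X)-\phi(X'+z)+\phi(X')\big]+\mathbb E\big[\phi(X'+z)-\phi(X'+z')\big].$$
By the derivative bounds and Hölder's inequality, its norm is at most
$$C|a_j|\,\bar a^{\,p}\big(\|X-X'\|_4+\kappa^L\big).$$
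Stability gives $\sum_v\|\boldsymbol\xi_v-\boldsymbol\xi_v^S\|_4\le C(L+1)$. Averaging over the uniform dates $\tau_0,\dots,\tau_{j-1}$ therefore bounds the mean of $\|X-X'\|_4$ by $C\bar a(L+1)/T$. Choose $L\asymp\log T$ with $\kappa^L\le1/T$, and sum over $j$:
$$|m_M-\mu_\phi|\le C\bar a^{\,p+2}(\log T)/T.\tag{10}$$

To restore the centring, append to the list $M'$ vectors equal to $-\sum_ja_j/M'$. This at most doubles $\bar a$. As $M'\to\infty$, the appended sum converges in $L_Q$ to $-\sum_ja_j\cdot\bar{\boldsymbol\xi}$ in the resampled expression, and to zero in the population expression. So (10) gives
$$\mathbb E\,\mathcal S(\boldsymbol\xi)-\mu_\phi=O\big((\log T)^{p+3}/T\big).$$
Steps 2–4 prove the proposition. ∎

### Proof of Theorem 1

In cases 1 and 2, we may replace the three error processes by independent ones with the same marginal laws. This preserves Assumption 2 for the three groups. By Assumption 3, it changes the probability of any event involving $F$ and the observed groups by $o(1)$. Propositions 1 and 3 then apply in all three cases.

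By (1), replacing the measurements $\mathbf Z$ by $\widehat H\mathbf Z$ and $\theta$ by $r_{\widehat H}(\theta)$ multiplies $\Psi$ by an invertible matrix. It therefore suffices to study $\Psi$ computed from $\mathbf Z$. Put $\bar s(\theta)=T^{-1}\sum_ts(\mathbf F_t;\theta)$.

*Step 1: the equation at $\theta_0$.* The coefficient vectors in (3) have a bounded sum of squares, and the sum of their norms is $O(J)=O(\log T)$. Apply Proposition 3 to each term of (4), with $\phi(\mathbf z,\mathbf v)=s(\mathbf z^{(1)}+\mathbf v;\theta_0)$ or $\phi(\mathbf z,\mathbf v)=B(\mathbf v;\theta_0)$. Since $\sum_j\beta_j=1$ and $B(0;\theta_0)=0$,
$$\Psi(\theta_0)=\bar s(\theta_0)+b+o_P(T^{-1/2}),$$
where
$$b=\sum_{j=1}^m\beta_j\,\mathbb E\Big[B_0\big(\boldsymbol\zeta_0^{(1)}+U+V_1+\dots+V_{j-1}\big)-B\big(V_1+\dots+V_j;\theta_0\big)\Big].$$
Here $B_0(\mathbf v)=\mathbb E\,s(\mathbf F_0+\mathbf v;\theta_0)$, and $U,V_i$ are now built from independent copies of $\boldsymbol\xi_0$. By (F1), they have $L_Q$ norm $O(n^{-1/2})$. They also have mean zero.

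In case 3, a second-order Taylor expansion at zero gives $b=O(1/n)=o(T^{-1/2})$.

In cases 1 and 2, Lemma 1 lets us replace the argument of $B_0$ by $V_1+\dots+V_j+\bar{\boldsymbol\zeta}$. The term $\bar{\boldsymbol\zeta}$ is centred and independent of the rest, with $\|\bar{\boldsymbol\zeta}\|_Q^2\le C2^{-J}/n$. By Taylor's theorem, removing it changes the expectation by $O(2^{-J}/n)=o(T^{-1/2})$. With $h=B_0-B(\cdot\,;\theta_0)$, we obtain
$$b=\sum_{j=1}^m\beta_j\,\mathbb E\,h(V_1+\dots+V_j)+o(T^{-1/2}).$$

In case 1, $h$ is identically zero.

In case 2, let $\mathcal Th(\mathbf v)=\mathbb E\,h(\mathbf v+V)$. Since $h(0)=0$, the last sum equals $-(I-\mathcal T)^mh(0)$. Moreover,
$$(\mathcal T-I)h(\mathbf v)=\int_0^1(1-u)\,\mathbb E\,D^2h(\mathbf v+uV)[V,V]\,du.$$
Iterating this identity $m$ times bounds the sum by
$$C\prod_{i=1}^m\mathbb E\big[(1+\|V_i\|)^p\|V_i\|^2\big]=O(n^{-m}).$$

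In every case, therefore,
$$\Psi(\theta_0)=\bar s(\theta_0)+o_P(T^{-1/2}).\tag{11}$$

*Step 2: dependence on $\theta$.* We show that $\Psi-\bar s$ has Lipschitz constant $o_P(1)$ on $\mathcal B$. Assumption 4 gives
$$|\partial_\theta s(\mathbf f+\mathbf v;\theta)-\partial_\theta s(\mathbf f;\theta)|\le C(1+\|\mathbf f\|+\|\mathbf v\|)^p\|\mathbf v\|.$$
Using the coupling in Assumption 5, the second derivative bounds and the Cauchy–Schwarz inequality, we also have
$$|B(\mathbf v;\theta)-B(\mathbf v;\theta')|\le C(1+\|\mathbf v\|)^p\|\mathbf v\|\,|\theta-\theta'|.$$
By (6) and (8), every perturbation $\mathbf v$ occurring in (4) satisfies $\mathbb E^*\|\mathbf v\|^Q=o_P(1)$. Taking $\mathbb E^*$ in the two inequalities proves the claim.

*Step 3: the zero.* By the ergodic theorem, $\partial_\theta\bar s(\theta_0)\to_P-\mathcal I$. Also, $\sup_{\mathcal B}|\partial^2_\theta\bar s|$ is below a fixed constant with probability tending to one. On a small fixed closed ball $\mathcal B_0$, the map $\theta\mapsto\theta+\mathcal I^{-1}\Psi(\theta)$ is then $\tfrac12$-Lipschitz with probability tending to one. By (11), it maps $\mathcal B_0$ into itself.

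Hence $\Psi$ has a unique zero $\theta^\dagger$ in $\mathcal B_0$, and $|\theta^\dagger-\theta_0|\le2|\mathcal I^{-1}\Psi(\theta_0)|$.

The process $s(\mathbf F_t;\theta_0)$ is 2-stable, by the Hölder argument in Step 3 of the proof of Proposition 3. By (F3), $\sqrt T\,\bar s(\theta_0)\Rightarrow N(0,\mathcal V)$, so $\theta^\dagger-\theta_0=O_P(T^{-1/2})$. Step 2 now gives
$$0=\Psi(\theta_0)-\mathcal I(\theta^\dagger-\theta_0)+o_P(T^{-1/2}).$$
Together with (11), this is (5) for $\widetilde\theta=r_{\widehat H}(\theta^\dagger)$.

Finally, $\widehat H$ lies in a compact set of invertible matrices, so $|\widetilde\theta-\widehat\theta|=o_P(1)$. Any zero at least as close to $\widehat\theta$ is within $o_P(1)$ of $r_{\widehat H}(\theta_0)$. By continuity of the action, it lies in $r_{\widehat H}(\mathcal B_0)$ with probability tending to one, and so it equals $\widetilde\theta$. ∎

### Proof of Corollary 1

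There are $3n^2$ pairs of series belonging to different groups. Each pair is an edge with probability at most $D_N/(N-1)$. With probability tending to one there is no such edge, and the three error processes are then mutually independent.

The entries of $n^{-1}\Lambda_b^\top\Lambda_b$ are means of bounded variables sampled without replacement, so they have variance $O(1/n)$. Thus Assumption 2(ii) also holds with probability tending to one.

Theorem 1 applies along every deterministic sequence of groups with these two properties, and hence uniformly over such groups. Averaging over the draw completes the proof. ∎

### Proof of Theorem 2

Put $\beta=\Phi-K$, so that $F_t-\Phi F_{t-1}=v_t-\beta v_{t-1}$. In design (B), the data are $x_{it}=\widetilde F_t+\eta_{it}$, where $\widetilde F_t=F_t+N^{-1/2}\eta_{0t}$. The process $\widetilde F_t-\Phi\widetilde F_{t-1}$ is a Gaussian moving average of order one. Its parameters $(\Sigma_N,\beta_N)$ solve
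$$\Sigma_N(1+\beta_N^2)=\Sigma(1+\beta^2)+(1+\Phi^2)/N,\qquad\Sigma_N\beta_N=\Sigma\beta+\Phi/N.$$
So design (B) at $\theta$ has exactly the law of design (A) at $\vartheta_N(\theta)=(\Sigma_N,\Phi,K_N)$, where $K_N=\Phi-\beta_N$.

Suppose that an estimator as in the theorem exists, and fix a compact box $\mathcal C$ inside the open set. By the implicit function theorem, $\vartheta_N$ tends to the identity in $C^1(\mathcal C)$.

The ratio $\beta_N/(1+\beta_N^2)$ is a weighted average of $\beta/(1+\beta^2)$ and $\Phi/(1+\Phi^2)$, with weight of exact order $1/N$ on the latter. Since $x/(1+x^2)$ is increasing and 1-Lipschitz on $[0,1]$, we get $K-K_N\ge c/N$ on $\mathcal C$. Hence $\sqrt T(K-K_N)\ge x_0$ eventually, for some $x_0>0$.

Let $G_N(\theta)=\mathbb P^A_\theta\{\sqrt T(\widehat K-K)\le x_0\}$. By hypothesis, $G_N(\theta)\to G(\theta)>1/2$, while $\mathbb P_\theta^B(\widehat K\le K)\to1/2$. The equality of laws gives
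$$\mathbb P^B_\theta(\widehat K\le K)\ge G_N(\vartheta_N(\theta)).$$
Integrate over $\mathcal C$. The left side tends to $\tfrac12\operatorname{vol}(\mathcal C)$. By a change of variables and dominated convergence, the right side tends to $\int_{\mathcal C}G>\tfrac12\operatorname{vol}(\mathcal C)$. This is a contradiction. ∎

### Proof of Theorem 3

The function $\chi$ transforms under $r_H$ in the same way as the score. It also satisfies the bounds of Assumption 4(i) up to order two. For locations, it is a quadratic polynomial in the paths. For variances, it is a quadratic polynomial multiplied by a derivative of $A^{-\top}\operatorname{diag}(e^{-y})A^{-1}$, where $y\ge0$ and the derivatives of $y$ were bounded in the proof of Proposition 2(a).

As before, we may take the groups to be independent. Proposition 3 with $M=0$ gives
$$\Psi_G(\theta_0)=\bar s(\theta_0)+\mathbb E\,\chi(\mathbf F_0+\boldsymbol\zeta_0;\theta_0)+o_P(T^{-1/2}).$$
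The function $\chi$ is affine in each of its last two arguments. Integrating over the independent centred paths $\boldsymbol\zeta_0^{(2)}$ and $\boldsymbol\zeta_0^{(3)}$ therefore turns the expectation into
$$\mathbb E\,\chi\big(\mathbf F_0+\boldsymbol\zeta_0^{(1)},\mathbf F_0,\mathbf F_0;\theta_0\big).$$
This integrand is linear in $F_0-\mu$ and $(F_0-\mu)(F_0-\mu)^\top-\Omega$. Its coefficients depend only on past factors and on $\boldsymbol\zeta_0^{(1)}$, which is independent of $F$. Its expectation is zero by the two conditional moment assumptions.

Thus (11) holds for $\Psi_G$. Steps 2 and 3 of the proof of Theorem 1, without the terms in $B$, and the proof of Corollary 1 apply unchanged. ∎
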